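# The Worst-Case Efficiency of One-Point Simulation Budget Allocation for Partitioned Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking and selection procedures for partitioned domains fit a separate regression in each partition. Outside the best partition, they send new runs to the single design that most threatens the current best. One point cannot identify a quadratic, so this rule works only through repetition, and we ask how efficient the repeated rule is. We assume exact regression models and normal noise with known variances, and we measure efficiency by the decay rate of the posterior probability of false selection. Suppose that the estimates are consistent and that the budget shares and the scaled variance at the best design converge. With $p\ge3$ parameters per partition, the rule then attains at least $1/(p-1)$ of the best rate possible with the same limits. This constant is sharp, and it equals one half for quadratics in one variable. For a strictly convex quadratic in $d$ variables whose partition contains a specified level set, the sharp constant is $2(d+3)/(3(d+2))$, which exceeds $2/3$ in every dimension. For quadratics on finite one-dimensional partitions, we also analyze a complete procedure without any convergence assumption. Its sharp guarantee against the unrestricted optimal rate is one quarter.

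**Keywords:** simulation; budget allocation; regression; optimal design

## 1 Introduction

When the performance of a system can be evaluated only by stochastic simulation, choosing among alternative designs requires a decision about where to spend a limited number of runs. Ranking and selection (R&S) procedures make this decision so as to increase the probability of correct selection (*PCS*). For unrelated designs, the Optimal Computing Budget Allocation approach [3] gives simple rules, and Glynn and Juneja [7] characterize the static allocation with the best exponential rate.

Brantley et al. [1] reduce the simulation effort by fitting a quadratic across the designs. The Partitioning Optimal Simulation Design (POSD) method of Brantley, Lee, Chen and Xu [2] fits one quadratic in each of several partitions, and Xiao et al. [19] and Gao et al. [6] develop this model further. When a non-best partition is compared directly with the best design, POSD gives all of that partition's new runs to its most competitive design [2, (21b)]. The same prescription is presented as asymptotically optimal in [6, Theorem 4(a)]. We call it the *one-point rule*.

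Both derivations hold the most competitive design fixed while optimizing the allocation. However, that design changes once it has been sampled. The allocation actually produced is a mixture, which these derivations do not evaluate.

For unrelated designs, sampling the strongest challenger is optimal given the share of the best design, as shown by Russo [16]. In regression models, a clearly inferior design can be the most informative one [17], and rules that neglect such designs can be worse than optimal by an arbitrarily large factor in regret [12]. Optimal sample complexity is attainable by tracking the solution of a design problem over all alternatives [8]. These results do not give the loss of the much simpler rule used in POSD.

We therefore ask: i) what fraction of the optimal rate does the one-point rule always retain; ii) does this fraction necessarily deteriorate with dimension; and iii) what can be guaranteed for a complete procedure built on the rule? Under the convergence assumptions of Section 2, the answer to the first question is exactly $1/(p-1)$ for models with $p\ge 3$ parameters. For the second, a convex quadratic with enough room around its vertex has a sharp guarantee of $8/9$ in one dimension and more than $2/3$ in all dimensions. For the third, a procedure that always serves the most competitive comparison has a sharp guarantee of $1/4$ for quadratics on finite one-dimensional partitions.

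Our first step identifies the limit of the rule as a D-optimal design per unit cost, the cost being the squared optimality gap. This step adapts Wynn's argument [18] and the equivalence theorem [10]. Cost-weighted designs are studied in [4,15], and Liu et al. [13] recently obtained a D-optimal limit for LinUCB with small gaps. Our main contribution is the comparison of this limit with the best allocation for *selection*.

Section 2 gives the setting and Section 3 the limiting allocation. Section 4 states the efficiency guarantees, Section 5 shows where they are sharp, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Setting and Bayesian Framework

The domain consists of disjoint compact partitions $X_1,\dots,X_m$, with $m\ge2$. A run at $x\in X_h$ returns
$$y(x)+\varepsilon,\qquad y(x)=\beta_h^tf_h(x),\qquad \varepsilon\sim N(0,\sigma_h^2),$$
with independent noise and known $\sigma_h$. The vector $f_h$ consists of $p\ge3$ continuous functions, linearly independent on $X_h$, the first of which is $1$. In [2] the partitions are finite and $f_h(x)=(1,x,x^2)^t$.

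The mean has a unique minimizer $x^*$, which lies in a finite partition $X_B$. On each other partition, $\sigma_h>0$, and the gap
$$g(x)=y(x)-y(x^*)$$
is positive and belongs to the regression model.

Initial runs make every regression estimable. As in [2], we use a non-informative prior, so the posterior of $\beta_h$ is normal with the least squares mean and covariance. After $T$ runs we select the design with the smallest fitted mean, and $PCS_T$ is the posterior probability that it is best. Let $\hat g$ be the fitted gap, $U_T(x)$ the posterior variance of $y(x)$, and $W_T$ the posterior variance at the selected design.

Fix a *group* of non-best partitions, with union $X$. The one-point rule places the group's next run at a point of
$$\operatorname*{argmin}_{x\in X}\ \frac{\hat g(x)^2}{U_T(x)+W_T}.\tag{1}$$
For a single partition this is the rule of [2], applied one run at a time. For a larger group, (1) also decides between partitions.

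Let $n$ be the number of the first $T$ runs given to the group. Except in Theorem 5, we assume that almost surely:

- **(A1)** All least squares estimates converge to the true parameters.
- **(A2)** $n/T\to\pi>0$ and $nW_T\to\lambda\in[0,\infty)$.
- **(A3)** All but $o(n)$ of the group's runs follow (1).

The value $\lambda=0$ describes a best design whose mean is known. It is the limiting case used in [2,6], where the best partition is taken to receive far more runs than any other.

Assumption (A1) can be enforced at negligible cost by repeating the initial runs at every iteration whose index is a perfect square. Indeed, least squares with adaptive regressors and normal noise is strongly consistent when the smallest eigenvalue of the information matrix diverges faster than the logarithm of the largest [11].

## 3 Limiting Allocation and Rate of *PCS*

An allocation $\alpha$ is a probability measure on $X$. It is nonsingular if every $M_h(\alpha)=\int_{X_h}f_hf_h^t\,d\alpha$ is nonsingular. For $x\in X_h$, define
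$$v(x;\alpha)=\sigma_h^2f_h(x)^tM_h(\alpha)^{-1}f_h(x),\qquad I(x;\alpha)=\frac{v(x;\alpha)+\lambda}{g(x)^2},\qquad \omega(\alpha)=\max_X I(\cdot\,;\alpha).$$
With sums taken over the group, put
$$S(\alpha)=\int g^2d\alpha,\qquad K=\lambda+p\sum_h\sigma_h^2,\qquad \Phi(\alpha)=\sum_h\sigma_h^2\log\det M_h(\alpha)-K\log S(\alpha).$$
Let $\alpha_n$ be the empirical distribution of the group's first $n$ runs. Let $P_T$ be the posterior probability that some design in the group is better than the selected design.

**Theorem 1** *A nonsingular allocation $\alpha^*$ maximizes $\Phi$ if and only if $I(x;\alpha^*)=\omega(\alpha^*)$ on its support. Maximizers exist, and they all have the same matrices $M_h^*$ and hence the same value $\omega^*=\omega(\alpha^*)$. Under (A1)–(A3), almost surely,*
$$M_h(\alpha_n)\to M_h^*,\qquad -\frac1T\log P_T\to\frac{\pi}{2\omega^*}.$$
*Every procedure satisfying (A1) and (A2) with the same $\pi$ and $\lambda$ has*
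$$\limsup_{T\to\infty}-\frac1T\log P_T\le\frac{\pi}{2\inf_\alpha\omega(\alpha)},$$
*and static allocations approach this bound.*

Proof: See Appendix A.

The efficiency of the one-point rule is therefore
$$\mathrm{Eff}=\inf_\alpha\omega(\alpha)/\omega^*.$$
The rate of $1-PCS_T$ is the minimum of the rates for the groups and the rate within the best partition. Thus a lower bound on Eff for every group carries over to $1-PCS_T$ when the group shares and the allocation in the best partition are held fixed.

We next reduce the problem to one partition. For a nonsingular probability measure $\xi$ on $X_h$, write $V(x;\xi)=f_h(x)^tM_h(\xi)^{-1}f_h(x)$. Call $(\xi,Q)$ a *balanced pair* if, for some $\kappa>0$ and $c\ge0$,
$$V(x;\xi)\le Q(x):=\kappa^2g(x)^2-c\ \text{ on }X_h,\quad\text{with equality on the support of }\xi.\tag{2}$$
Let $e_h\le1$ be the infimum of $\max_{X_h}V(\cdot\,;\xi')/Q$ over all balanced pairs and all nonsingular probability measures $\xi'$ on $X_h$.

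**Lemma 2** *If a nonsingular allocation $\alpha$ satisfies $v(x;\alpha)\le r\,(\omega^*g(x)^2-\lambda)$ on $X$, then $r\ge\min_he_h$. Consequently, $\mathrm{Eff}\ge\min_he_h$.*

Proof: Choose $h$ with $\alpha(X_h)\le\alpha^*(X_h)$, and let $\xi'$ and $\xi$ be the normalized restrictions of $\alpha$ and $\alpha^*$ to $X_h$. By Theorem 1, $\xi$ is balanced with $Q=\alpha^*(X_h)(\omega^*g^2-\lambda)/\sigma_h^2$. Also
$$V(x;\xi')=\alpha(X_h)v(x;\alpha)/\sigma_h^2\le rQ(x),$$
so $r\ge e_h$. For the second claim, suppose $r=\omega(\alpha)/\omega^*\le1$. Then $v(x;\alpha)\le r\omega^*g^2-\lambda\le r(\omega^*g^2-\lambda)$, and the first claim applies. ∎

## 4 Efficiency of the Allocations

The function $V(\cdot\,;\xi)$ has mean $p$ under $\xi$, and $V(\cdot\,;\xi')\ge1$. These two facts give $e_h\ge1/p$ at once. That bound could be approached only if the rule spread its runs over nearly tied designs while a better allocation learned their differences cheaply at distant points. The two requirements conflict, because (2) confines the partition to an ellipsoid when the sampled gaps are nearly equal. Quantifying this conflict gives the exact constant.

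**Theorem 3** *For every group of partitions, all noise variances and all $\lambda\ge0$,*
$$\mathrm{Eff}\ge\frac1{p-1}.$$
*For each $p\ge3$ the constant is best possible, already for polynomials of degree $p-1$ on equally spaced grids. In particular, the worst-case efficiency in the model of [2] is $1/2$.*

Proof: See Lemma 7 in Appendix B, and Section 5.1.

For a full quadratic in $d$ variables, this guarantee is $2/(d(d+3))$. A much better one holds when the partition contains the bottom of a convex well.

**Theorem 4** *Suppose the regression model consists of all quadratics in $d$ variables, and let $\lambda\ge0$.*

*(a) Suppose that on each partition of the group, $g(x)=\Delta_h+(x-x_h)^tA_h(x-x_h)$ with $A_h$ positive definite and $\Delta_h>0$. Suppose also that $X_h$ contains the entire ellipsoid on which this quadratic is at most $(d+3)\Delta_h$. Then*
$$\mathrm{Eff}\ge\frac{2(d+3)}{3(d+2)}>\frac23,$$
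*and the first constant is best possible for every $d$.*

*(b) If $d=1$ and each partition of the group is an interval, then $\mathrm{Eff}\ge2/3$, with no condition on the shape of $g$. The best constant in this case is at most $4/5$.*

Proof: See Lemmas 8 and 9 in Appendix B, and Sections 5.2 and 5.3.

We now remove (A1)–(A3) by specifying the rest of the procedure. Consider quadratics on finite one-dimensional partitions, with every $\sigma_h>0$. By [2, (11)], a design is best in its partition if and only if it beats two designs $x_A$ and $x_Z$. For an interior design these are its two neighbors. For an endpoint they are its neighbor and the opposite endpoint.

For each such comparison, fix a c-optimal allocation on the partition, meaning one that minimizes the variance of the estimated difference. The following procedure serves within-partition comparisons by these allocations, in the spirit of [1]. It serves between-partition comparisons by sampling both designs, as in [9].

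**Algorithm 1 (Serving the most competitive comparison)**

**INITIALIZE:** Simulate three distinct designs in each partition. Set $n_0\leftarrow0$.

**LOOP** over iterations $j=1,2,\dots$

- **UPDATE:** If $j$ is a perfect square, repeat the initial runs. Fit the regressions, and find the estimated best design, its partition $B$, and $x_A,x_Z$.
- **SCORE:** For $i=A,Z$, let $z_i$ be the squared fitted difference between $x_i$ and the estimated best design, divided by the posterior variance of that difference. Let
$$z_0=\min_{x\notin X_B}\frac{\hat g(x)^2}{U_T(x)+\sigma_B^2/(n_0+1)}.$$
- **SIMULATE:** If $z_0$ is the smallest score, simulate its minimizer and the estimated best design once each, and increase $n_0$ by one. Otherwise, simulate one design drawn from the c-optimal allocation for the comparison with the smallest score.

**END OF LOOP**

Let $\Gamma^*$ be the supremum of $\lim -T^{-1}\log(1-PCS_T)$ over nonsingular static allocations on the whole domain. These allocations may depend on the true means.

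**Theorem 5** *For quadratics on finite one-dimensional partitions, with known positive variances and a unique best design, Algorithm 1 satisfies*
$$\liminf_{T\to\infty}-\frac1T\log(1-PCS_T)\ge\frac{\Gamma^*}{4}\quad\text{almost surely}.$$
*The constant $1/4$ is best possible for this algorithm.*

Proof: See Appendix C and Section 5.1.

## 5 Examples

In each example the group is a single partition with unit noise variance, so that $v=V$. We use the standard identity
$$V(x;\xi)=\max_{\varphi\ne0}\ \varphi(x)^2\Big/\int\varphi^2d\xi,\tag{3}$$
where $\varphi$ ranges over the regression model.

### 5.1 Example 1 (tied designs on a grid)

Let $q=p-1$ and $X=\{1,\dots,k\}$, and use polynomials of degree $q$. Take $\lambda\le1$ and
$$g(x)=1+L\prod_{i=1}^q(x-i).$$
The first $q$ gaps equal one, and the others exceed $L$.

Integrating $v+\lambda=\omega^*g^2$ against $\alpha^*$ gives $S(\alpha^*)=K/\omega^*$. Since $\omega^*\ge1$, the mass outside $\{1,\dots,q\}$ is at most $(p+1)/L^2$. Some $i\le q$ has mass at most $1/q$. Using in (3) the Lagrange polynomial of $i$ for the nodes $1,\dots,q$, we obtain
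$$\omega^*\ge v(i;\alpha^*)\ge(1/q+C_k/L^2)^{-1},\tag{4}$$
where $C_k$ depends only on $k$ and $p$.

Now let $\alpha$ put mass $1-\epsilon$ at $1$ and spread $\epsilon$ uniformly over the grid. If $\int\varphi^2d\alpha=1$, then $|\varphi(1)|\le(1-\epsilon)^{-1/2}$. Moreover, $|\varphi'|\le C/(k\sqrt\epsilon)$ on $[0,k]$, with $C$ depending only on $p$, because the Gram matrix of the powers of $x/k$ on the grid has a nonsingular limit. For $x>q$ we have $I(x;\alpha)\le(k/\epsilon+1)/L^2$. Hence, for large $L$,
$$\omega(\alpha)\le\left((1-\epsilon)^{-1/2}+\frac{Cq}{k\sqrt\epsilon}\right)^2+\lambda.$$
Choose $\epsilon$ and $\lambda$ small, then $k$ large, and then $L$ large. The efficiency approaches $1/q$, which proves sharpness in Theorem 3.

For Theorem 5, take $q=2$, add a best partition with fixed means, and let $\sigma_B\to0$. Spreading a share $\sigma_B$ uniformly over that partition makes its variances negligible, so $\Gamma^*\ge1/2-o(1)$. Algorithm 1 asymptotically gives $X$ at most half of the runs, and its limit there is that of Theorem 1 with $\lambda=\sigma_B^2$ (Appendix C). By (4), its rate is at most $1/(4v(i;\alpha^*))\le1/8+o(1)$.

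### 5.2 Example 2 (a convex well)

Let $g(x)=\Delta+|x|^2$ on $\mathbb R^d$ and $D=d(d+1)/2$. Let $\xi_{\theta,\tau}$ put mass $1/(1+\theta)$ at the origin and spread the rest uniformly on the sphere $|x|^2=\tau$. Write $u=|x|^2/\tau$.

Under this measure, the quadratics split orthogonally into the span of $1-u$, the span of $u$, the $d$ linear forms, and the $D-1$ harmonic quadratic forms. By rotation invariance, the last two spaces contribute to $V$ multiples of $u$ and $u^2$ whose means equal their dimensions. Therefore
$$V(x;\xi_{\theta,\tau})=\frac{1+\theta}{\theta}\left[\theta+(d-2\theta)u+(\theta+D)u^2\right].\tag{5}$$

For any $\theta>0$ and sufficiently large $\tau$, this is at most $(1+\theta)g^2/\Delta^2$. Thus, on a large ball with $\lambda=0$, $\inf_\alpha\omega(\alpha)$ is arbitrarily close to $1/\Delta^2$. Lemma 8 gives $\omega^*=3(d+2)/(2(d+3)\Delta^2)$. This proves sharpness in Theorem 4(a).

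### 5.3 Example 3 (an explicit limit on an interval)

Let $X=[0,1]$ and $\lambda=0$, with a quadratic model. Put
$$g_1=g(0),\quad g_3=g(1),\quad s=\frac{\sqrt{g_1}}{\sqrt{g_1}+\sqrt{g_3}},\quad g_2=g(s).$$
Let $L_1,L_2,L_3$ be the Lagrange polynomials for the nodes $0,s,1$. The quartic $g^2-\sum_jg_j^2L_j^2$ vanishes at the nodes, and the choice of $s$ makes the middle zero double. Comparing leading coefficients gives
$$g^2-\sum_jg_j^2L_j^2=\frac{2\left[g_2(\sqrt{g_1}+\sqrt{g_3})^2-g_1g_3\right]}{s(1-s)}\,x(1-x)(x-s)^2.$$
Suppose the bracket is positive. By Theorem 1, the unique limiting allocation then has weights proportional to $g_j^{-2}$ at the three nodes, and $\omega^*=\sum_jg_j^{-2}$.

For instance, if $g(x)=1-4x+12x^2$, the runs accumulate at $0$, $1/4$ and $1$ in the ratio $81:144:1$. The best design in the partition, $x=1/6$, receives a vanishing share.

If $g(x)=1+L^2x^2$ and $L\to\infty$, then $g_2\to2$ and $\omega^*\to5/4$. The allocation with weights $1-\epsilon,\epsilon/2,\epsilon/2$ at $0,1/2,1$ has
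$$v(x)\le\frac1{1-\epsilon}+\frac{34x^2}{\epsilon}\le\frac{g(x)^2}{1-\epsilon}$$
for large $L$. Hence no constant above $4/5$ is possible in Theorem 4(b).

## 6 Conclusions

The one-point rule is not asymptotically optimal in general, but its loss is bounded independently of the number of designs, the number of partitions and the noise levels. Under (A1)–(A3), it retains half of the optimal rate for quadratics in one variable, and no larger fraction can be guaranteed. For the convex wells of Theorem 4(a), it retains more than two thirds in every dimension.

The exact constant for intervals remains open between $2/3$ and $4/5$. Our results concern the posterior *PCS* used in [2], with exact models and one allocation decision at a time. They do not cover the batch implementation of POSD, its square-root rule for the best partition, or its switch between two probability bounds. Extending the guarantees to these features, and to means that are only approximately quadratic, is left for future work.

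## A Proof of the Limiting Allocation

*Existence and uniqueness.* As $\alpha$ varies, the arrays $(M_h/S)_h$ form a compact convex set, since they are the averages of $f_hf_h^t/g^2$ under the probability measures $g^2d\alpha/S$. The number $1/S$ is the sum of their upper left entries. In these variables,
$$\Phi=\sum_h\sigma_h^2\log\det(M_h/S)+\lambda\log(1/S)$$
is upper semicontinuous, and strictly concave where finite. It therefore has a unique maximizing array, which determines the $M_h^*$. Every maximizing sequence converges to this array.

*Characterization.* The inequality $\log\det A\le\operatorname{tr}A-p$, together with its scalar version, gives
$$\Phi(\alpha')-\Phi(\alpha)\le\frac{S(\alpha)}{S(\alpha')}\int(v(x;\alpha)+\lambda)\,d\alpha'-K\le S(\alpha)\omega(\alpha)-K.\tag{A.1}$$
Also $\int(v(x;\alpha)+\lambda)\,d\alpha=K$. If $I=\omega$ on the support of $\alpha$, then $S\omega=K$, so $\alpha$ is a maximizer by (A.1).

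Conversely, the derivative of $\Phi$ toward the point mass at $x$ is $v+\lambda-Kg^2/S$. At a maximizer it is nonpositive, and it integrates to zero. It therefore vanishes on the support, which gives $I=\omega=K/S$ there.

**Lemma 6** *Suppose $\epsilon_n\to0$ and the group's runs satisfy $I(x_{n+1};\alpha_n)\ge(1-\epsilon_n)\omega(\alpha_n)$ outside a set of indices of density zero. Then $M_h(\alpha_n)\to M_h^*$.*

Proof: Let $E_n=\max\Phi-\Phi(\alpha_n)$ and $\bar E_n=\min(E_n,1)$. Evaluate $v$, $g$ and $S$ at $x_{n+1}\in X_h$ and $\alpha_n$. The determinant formula for a rank-one update gives
$$E_n-E_{n+1}=\sigma_h^2\log\left(1+\frac{v}{n\sigma_h^2}\right)+\lambda\log\left(1+\frac1n\right)-K\log\left(1+\frac{g^2}{nS}\right).$$
The ratio $g^2/S$ lies in a fixed interval $[c_0,1/c_0]$ with $c_0>0$. Hence this difference is always at least $-K/(c_0n)$.

At a nonexceptional index, (A.1) gives $v+\lambda\ge(1-\epsilon_n)(K+\bar E_n)g^2/S$. Replace $v$ by the least nonnegative number satisfying this inequality, which is bounded, and expand the logarithms. The difference is then at least $(c_0\bar E_n-o(1))/n$. Thus, for all $n$,
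$$E_{n+1}\le E_n-c_0\bar E_n/n+\eta_n/n,$$
where $\eta_n\ge0$ and the averages of the $\eta_n$ tend to zero.

Put $\delta_n=\sum_{i=n}^{2n-1}\eta_i/i$, so that $\delta_n\to0$. For $n\le i\le2n$ we have $E_{2n}-\delta_n\le E_i\le E_n+\delta_n$. Fix $\epsilon\in(0,1)$. For large $n$, either $E_{2n}\le2\epsilon$, or all these $E_i$ exceed $\epsilon$ and $E_{2n}\le E_n-c_0\epsilon/4$. Along powers of two, $E_n$ therefore eventually stays at most $2\epsilon$. The bound $E_i\le E_n+\delta_n$ now gives $E_n\to0$. ∎

*Convergence and rates.* By (A1), the selected design is eventually $x^*$, and $\hat g/g\to1$ uniformly on $X$. We have $nU_T=v(\cdot\,;\alpha_n)\ge\min_h\sigma_h^2$. Hence, by (A2), the ratio in (1) equals $(1+o(1))\,n/I(x;\alpha_n)$ uniformly in $x$. Under (A3), Lemma 6 applies.

Let $z_T$ be the minimum in (1). Considering one comparison gives a lower bound on $P_T$. Applying Cauchy–Schwarz to the standardized posterior parameter vector gives an upper bound:
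$$P\{N(0,1)>\sqrt{z_T}\}\le P_T\le P\{\chi^2_{mp}\ge z_T\}.\tag{A.2}$$
Since $z_T=O(T)$, it follows that
$$-\frac1T\log P_T=\frac{z_T}{2T}+o(1)=\frac{\pi}{2\omega(\alpha_n)}+o(1).$$
This identity uses only (A1) and (A2), and it yields all the rate statements in Theorem 1. ∎

## B Within Partition Efficiency

Fix a balanced pair $(\xi,Q)$ and a competitor $\xi'$. Write $V=V(\cdot\,;\xi)$, $H=\kappa g$ and $r=\max V(\cdot\,;\xi')/Q$. Let $E$ and $E'$ denote integration under $\xi$ and $\xi'$. By (3), every function $\varphi$ in the model satisfies
$$\varphi(x)^2\le rQ(x)\,E'\varphi^2\quad\text{on }X_h.\qquad\text{In particular, } r\ge1/Q(x).\tag{B.1}$$

**Lemma 7** *For every partition, $e_h\ge1/(p-1)$.*

Proof: Put $q=p-1\ge2$. Let $x_0$ minimize $H$ on the support of $\xi$, and put $H_0=H(x_0)$. Since $EQ=EV=p$, we have $Q(x_0)\le p$. If $Q(x_0)\le q$, then (B.1) finishes the proof. We may therefore write
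$$Q(x_0)=q+s,\qquad 0<s\le1.$$
Put $G=EH$, $\rho=E(H-G)^2$ and $t=G-H_0\ge0$. The identity $EH^2-H_0^2=EQ-Q(x_0)$ reads
$$\rho+t(G+H_0)=1-s.\tag{B.2}$$
In particular, $\rho<1$. Since $H_0^2\ge Q(x_0)>1$ and $G^2\le H_0^2+1$, we also have $1<G\le2H_0$.

*Step 1: the partition lies in an ellipsoid.* Choose a $\xi$-orthonormal basis $1,\zeta_1,\dots,\zeta_q$ of the model such that $H=G+\sqrt\rho\,\zeta_1$. Then $V=1+\sum_i\zeta_i^2$ and $c=G^2+\rho-p$. Condition (2) becomes
$$(1-\rho)\zeta_1^2-2G\sqrt\rho\,\zeta_1+\sum_{i\ge2}\zeta_i^2\le q-\rho.\tag{B.3}$$
Define
$$b=G\sqrt{\frac{\rho}{1-\rho}},\qquad \eta=(\sqrt{1-\rho}\,\zeta_1-b,\ \zeta_2,\dots,\zeta_q)^t,\qquad R^2=q-\rho+b^2.$$
Then $|\eta|\le R$ on $X_h$, with equality on the support of $\xi$. Since $b^2\ge\rho$,
$$E\eta\eta^t=\operatorname{diag}(1-\rho+b^2,1,\dots,1)\succeq \mathrm{Id}.\tag{B.4}$$

*Step 2: the radius is bounded.* We first show that
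$$\rho s\le qt^2.\tag{B.5}$$
This is clear if $\rho=0$. Otherwise $t>0$, and
$$E\left[(\zeta_1+t/\sqrt\rho)(\zeta_1-\sqrt\rho/t)\right]=0.$$
The first factor is nonnegative on the support and is not identically zero there. So some support point has $\zeta_1\ge\sqrt\rho/t$.

By (B.3), the convex function $u\mapsto(1-\rho)u^2-2G\sqrt\rho\,u$ is at most $q-\rho$ at that value of $\zeta_1$. The same holds at $u=0$, and hence at $u=\sqrt\rho/t$. This says
$$\rho(1-\rho-2Gt)/t^2\le q-\rho.$$
By (B.2), $1-\rho-2Gt=s-t^2$, and (B.5) follows.

Using (B.5), (B.2) and $G\le2H_0$, we find
$$sb^2\le\frac{qG^2t^2}{1-\rho}=q\left(\frac{G}{G+H_0}\right)^2\frac{(1-s-\rho)^2}{1-\rho}\le\frac49\,q(1-s).$$
Since $q\ge2$, it follows that
$$sR^2\le qs+\frac49q(1-s)\le\frac{q(2+s)}3\le q(q+s)\frac{q-1}{q+1}.\tag{B.6}$$

*Step 3: the competitor must cover every direction.* Take an orthonormal basis $u_1,\dots,u_q$ of $\mathbb R^q$ with $u_1=\eta(x_0)/R$. Each $u_i^t\eta$ belongs to the model. Applying (B.1) at $x_0$ gives
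$$rE'(u_1^t\eta)^2\ge R^2/(q+s).$$
For $i\ge2$, integrating (B.1) under $\xi$ and using (B.4) gives $rE'(u_i^t\eta)^2\ge1/(q+1)$. Add these inequalities and use $E'|\eta|^2\le R^2$ and (B.6):
$$r\ge\frac1{q+s}+\frac{q-1}{(q+1)R^2}\ge\frac1{q+s}+\frac{s}{q(q+s)}=\frac1q.\qquad∎$$

The next proof represents $Q$ explicitly as a variance function. General representations of this kind go back to Nesterov [14].

**Lemma 8** *Under the conditions of Theorem 4(a), every balanced pair has $\int x\,d\xi=x_h$ and*
$$Q(x_h)\le\frac{3(d+2)}{2(d+3)},$$
*with equality when $c=0$. Hence $e_h\ge2(d+3)/(3(d+2))$.*

Proof: After an affine change of variables, $g=\Delta+|x|^2$. Write $Q=\kappa^2(g^2-a^2)$. Since $Q(0)\ge V(0)>0$, we have $0\le a<\Delta$. The function (5) is proportional to $Q$ if
$$\tau=\frac{2\Delta(\theta+D)}{d-2\theta},\qquad 1-\frac{a^2}{\Delta^2}=\frac{4\theta(\theta+D)}{(d-2\theta)^2}.$$
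The last expression increases from $0$ to $1$ as $\theta$ increases from $0$ to $\theta_d=d/(2(d+3))$. So there is a solution $\theta\in(0,\theta_d]$, and $\theta=\theta_d$ when $c=0$. The value of $\tau$ increases with $\theta$ and equals $(d+2)\Delta$ at $\theta_d$. Hence $\xi^\circ=\xi_{\theta,\tau}$ is supported in $X_h$.

Write $V(\cdot\,;\xi^\circ)=\gamma Q$, and let $M$ and $M^\circ$ be the information matrices of $\xi$ and $\xi^\circ$. By (2),
$$\operatorname{tr}(M^{-1}M^\circ)\le\int Q\,d\xi^\circ=p/\gamma,\qquad \operatorname{tr}((M^\circ)^{-1}M)=\gamma EQ=\gamma p.$$
The product of these traces is at most $p^2$. By Cauchy–Schwarz, all eigenvalues of $M^{-1}M^\circ$ are therefore equal. Both measures have mass one, so $M=M^\circ$ and $\gamma=1$.

Thus $\xi$ has mean zero and $Q(0)=1+\theta\le1+\theta_d$. The bound on $e_h$ follows from (B.1). ∎

**Lemma 9** *For quadratics on an interval, $e_h\ge2/3$.*

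Proof: Take $X_h=[0,1]$. We consider two cases.

*Case I: $Q\equiv V$.* Then $\kappa^2g^2=V+c$ has degree four and is positive on $\mathbb R$, so $g$ is a positive, strictly convex quadratic on $\mathbb R$. The proof of Lemma 8 applies, because $V\le Q$ holds on the whole line. The vertex of $g$ is therefore the mean of $\xi$, so it lies in $[0,1]$, and $Q\le9/8$ there. By (B.1), $r\ge8/9$.

*Case II: $Q\not\equiv V$.* The polynomial $Q-V$ has degree at most four, is nonnegative on $[0,1]$, and has at least three zeros there. Its interior zeros have even multiplicity. So the support of $\xi$ is $\{0,s,1\}$, and by reflection we may take $s\le1/2$.

Put $t=1-s$ and $\mu=s/t$. Let $w_j$, $H_j$ and $Q_j=1/w_j$ be the weights and values at the three nodes, and let $L_j$ be the Lagrange polynomials. Define $D_{ij}=H_iH_j-c>0$. The identities
$$D_{ij}^2-Q_iQ_j=c(H_i-H_j)^2,\qquad Q_i+Q_j-2D_{ij}=(H_i-H_j)^2$$
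give
$$\sqrt{Q_iQ_j}\le D_{ij}\le(Q_i+Q_j)/2.\tag{B.7}$$

The function $Q-V=2\sum_{i<j}D_{ij}L_iL_j$ has derivative zero at $s$. Since $L_1'(s)=-1/\mu$ and $L_3'(s)=\mu$, this yields $D_{23}=D_{12}/\mu^2$. Checking the three nodes, we obtain
$$P(x):=H_2H(x)-c=D_{12}(1-x/s)^2+Q_2\,\frac{x(1-x)}{st}.\tag{B.8}$$
As in (B.7), $P>0$ and $Q\le w_2P^2$ on $[0,1]$.

Next consider the quadratics $(1-x)(1-2x)$, $4x(1-x)$ and $x(2x-1)$. Their squares sum to $1-6x(1-x)(1-2x)^2\le1$, a case of Fejér's inequality [5]. Apply (B.1) to them at $0$, $s$ and $1$, respectively. With $z=4st$, the sum gives
$$r\ge w_1+z^2w_2+w_3=1-(1-z^2)w_2.$$

Suppose that $r<2/3$. Then $(1-z^2)w_2>1/3$, and $w_2<2/3$ by (B.1). Hence $w_2>1/3$ and $z^2<1/2$, which gives $s<1/4$ and $\mu<1/3$. By (B.7), $D_{12}\ge(w_1w_2)^{-1/2}\ge2$ and
$$Q_3\ge2D_{12}/\mu^2-Q_2>33.$$
Put $\theta=w_2/(w_1+w_2)$. Then $1/3<w_2<\theta<\frac{33}{32}w_2<3/4$. Also $z^2<1-1/(3w_2)<3\theta-1$. Since $t>3/4$,
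$$\mu\theta(1-\theta)\le\frac\mu4\le\frac z9\le\frac{z^2+1/4}{9}<\frac\theta3-\frac1{12}.$$
By (B.7), $w_2D_{12}\le1/(2(1-\theta))$. Substituting in (B.8),
$$w_2P(\theta s)\le\frac{1+\theta}2+\mu\theta(1-\theta)<\frac5{12}(1+2\theta).$$
The convex function $(1+2\theta)^2/\theta$ equals $25/3$ at both $1/3$ and $3/4$. Therefore
$$Q(\theta s)\le\frac{(w_2P(\theta s))^2}{w_2}<\frac{33}{32}\cdot\frac{25}{144}\cdot\frac{25}3<\frac32.$$
By (B.1), $r>2/3$, which is a contradiction. ∎

## C Between Partition Allocations

We prove the lower bound in Theorem 5. The repeated initial runs number $O(\sqrt T)$ and ensure consistency [11]. So the estimated best design is eventually $x^*$.

From then on, replacing the fitted gaps by the true gaps changes every score by a factor $1+o(1)$. The resulting scores are nondecreasing in time. Let $\bar z_T$ be their minimum, which tends to infinity because of the repeated initial runs.

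*Step 1: runs within the best partition.* For $i=A,Z$, let $n_i$ count the iterations that serve comparison $i$. Let $C_i$ be its c-optimal variance for a unit budget, divided by its squared gap.

If $n_i\to\infty$, the strong law for the random draws gives $z_i\ge(1-o(1))n_i/C_i$, since additional runs cannot increase a variance. At the last iteration that served comparison $i$, its score was the smallest. Hence, whether or not $n_i$ diverges,
$$n_i\le(C_i+o(1))\bar z_T.\tag{C.1}$$

*Step 2: runs between partitions.* The definition of $z_0$ gives $\bar z_T=O(n_0+1)$. Since
$$T=n_A+n_Z+2n_0+O(\sqrt T),$$
it follows from (C.1) that $\liminf n_0/T>0$.

Treat all non-best partitions as one group. It receives $n_0(1+o(1))$ runs, and these satisfy the hypothesis of Lemma 6 with $\lambda=\sigma_B^2$. Thus $z_0=(1+o(1))n_0/\omega^*$. Considering the last iteration at which $z_0$ was smallest gives $n_0\le(\omega^*+o(1))\bar z_T$.

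We also have $W_T\le(1+o(1))\sigma_B^2/n_0$. The true posterior scores are therefore at least $(1-o(1))\bar z_T$, and a union bound over the comparisons gives
$$\liminf_{T\to\infty}-\frac1T\log(1-PCS_T)\ge\frac1{2(C_A+C_Z+2\omega^*)}.\tag{C.2}$$

*Step 3: comparison with a static allocation.* Take any nonsingular static allocation, with rate $z/2$. Let $b$ be its share in the best partition, and let $\alpha$ be its normalized restriction to the other partitions.

Every comparison has squared gap at least $z$ times its variance for a unit budget. In particular, $zC_A\le b$ and $zC_Z\le b$. The variance at $x^*$ is at least $\sigma_B^2/b$, so
$$\frac{v(x;\alpha)}{1-b}+\frac{\sigma_B^2}{b}\le\frac{g(x)^2}{z}\qquad\text{for } x\notin X_B.$$
If $z\omega^*>\max\{b,2(1-b)\}$, this implies
$$v(x;\alpha)\le r\,(\omega^*g(x)^2-\sigma_B^2),\qquad r=\frac{1-b}{z\omega^*}<\frac12,$$
contrary to Lemmas 2 and 7. Hence
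$$z(C_A+C_Z+2\omega^*)\le2b+2\max\{b,2(1-b)\}\le4.$$
The right side of (C.2) is therefore at least $z/8$. Taking the supremum over static allocations gives $\Gamma^*/4$. ∎
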